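\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\dA}{d_{\calA_+}}
\newcommand{\dH}{d_{H^\infty}}
\newcommand{\dg}{d_{\mathrm{g}}}
\newcommand{\muo}{\mu_{\mathrm{opt}}}
\newcommand{\mua}{\mu_{AP}}
\newcommand{\smin}{\underline{\sigma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp comparison of two extensions of the $\nu$-metric]
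{Local coincidence and sharp comparison of two extensions of Vinnicombe's metric for multivariable plants over $\calA_+$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\calA_+$ be the algebra of Laplace transforms of measures on $[0,\infty)$ that are sums of an integrable function and a summable series of point masses. We compare the extensions $\dA$ and $\dH$ of Vinnicombe's $\nu$-metric on matrix plants of any size having normalized left and right coprime factorizations over $\calA_+$. We prove that $\dA\le\dH$, with equality whenever $\dA(1+\dA)<2\mu^2$, where $\mu$ is the optimal stability margin of either plant. This threshold is sharp for every $\mu\in(0,1)$. We also find the best constants, in terms of $\mu$, relating $\dA$, $\dH$ and the gap metric. All three give the same topology, which answers a question of Rupp and Sasane. The extremal plants show that the upper bound for $\dH$ previously stated in the scalar case is incorrect, and that $\dH$ violates the triangle inequality.
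\end{abstract}

\maketitle

\section{Introduction}

In the {\em stabilization problem}, one starts with an integral domain $R$ of stable transfer functions, with quotient field $\mF(R)$, and a plant $P\in\mF(R)^{p\times m}$. One seeks a controller $C\in\mF(R)^{m\times p}$ for which
$$
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C&I\end{bmatrix}
$$
has all its entries in $R$. In the {\em robust} version of the problem, $C$ must also work for every plant near $P$, and this calls for a distance between plants. For rational plants, a computable distance suited to the purpose is the $\nu$-metric of Vinnicombe \cite{Vin}.

For $R=\calA_+$, a ring which accommodates delays, two extensions of the $\nu$-metric are available. Ball and Sasane \cite{BalSas} defined $\dA$ by means of an index on the imaginary axis. Sasane \cite{Sas} (see also \cite{FreSas}) defined $\dH$ by means of winding numbers along curves inside the right half plane. Rupp and Sasane \cite{RupSas} compared the two for $p=m=1$. They found a pair of plants on which the values differ, and they stated the inequalities
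\begin{equation}\label{eq_old}
\muo(P_1)\,\dA(P_1,P_2)\le\dH(P_1,P_2)\le\frac{\dA(P_1,P_2)}{\muo(P_1)},
\end{equation}
where $\muo(P_1)\in(0,1]$ is the optimal stability margin. From these and from \cite{Sas0} they concluded that both extensions give the topology of the gap metric $\dg$. The matrix case was left open in both \cite{RupSas} and \cite{Sas0}.

Here we treat matrix plants with normalized left and right coprime factorizations, and we show that near each plant the two extensions are in fact {\em equal}. Put
\begin{equation}\label{eq_tau}
\tau(\mu):=\frac{\sqrt{1+8\mu^2}-1}{2}\quad(0<\mu\le1).
\end{equation}
Our main result, Theorem~\ref{thm_main}, implies that $\dH(P_1,P_2)=\dA(P_1,P_2)$ whenever $\dA(P_1,P_2)<\tau(\muo(P_1))$, and that for all $P_1,P_2$
\begin{equation}\label{eq_new}
\dA(P_1,P_2)\le\dH(P_1,P_2)\le\frac{\dA(P_1,P_2)}{\tau(\muo(P_1))}.
\end{equation}
One may even replace $\muo(P_1)$ here by a margin $\mua(P_1)\ge\muo(P_1)$ that depends only on the high frequency behaviour of $P_1$. The theorem also compares both extensions with $\dg$. All its constants are optimal, for every $p,m$ and every value of the margin in $(0,1)$.

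The lower bound in \eqref{eq_new} improves that in \eqref{eq_old}. The upper bound is a correction. As $\tau(\mu)\sim2\mu^2$ for small $\mu$, its optimality means that the upper bound in \eqref{eq_old} is false, even up to a constant factor. Our examples also show that $\dH$ fails the triangle inequality, contrary to \cite[Theorem~3.15]{Sas}. We therefore take only definitions from \cite{RupSas} and \cite{Sas}. The topological conclusion of \cite{RupSas} is correct, and is contained in Corollary~\ref{cor_top}.

The comparison of $\dA$ with $\dg$ follows established lines. The inequalities are due to Vinnicombe \cite{Vin} for rational plants and to Sasane \cite{Sas0} for scalar plants over $\calA_+$. Khong and Cantoni \cite{KhoCan} proved topological equivalence of a gap and a $\nu$-gap for time-varying systems, the latter defined through Fredholm indices. The main new step here is the sharp estimate inside the half plane, Proposition~\ref{prop_interior}, which is what controls $\dH$.

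Section~\ref{section_recap} contains the definitions. The extremal plants are given in Section~\ref{section_example}, and the main theorem is proved in Section~\ref{section_equivalence}.

\section{Recap of the two extensions for matrix plants over $\calA_+$}
\label{section_recap}

We write $\mC_{>0}$ and $\mC_{\ge0}$ for the open and closed right half planes, $\mD$ for the open unit disk and $\mT$ for its boundary. The units of a ring $R$ form the set $\inv R$. Vectors carry the Euclidean norm $|\cdot|$, and $\smin(M):=\min_{|v|=1}|Mv|$. For a matrix function $M$, $\|M\|_\infty$ is the essential supremum of its operator norm on the boundary ($i\mR$ or $\mT$). Adjoints are taken pointwise, also off the boundary: $M^*(s):=M(s)^*$.

\subsection{The algebras $\calA_+$ and $\calA$}

The Banach algebra $\calA$ consists of the functions
$$
F(s)=\int_{\mR}e^{-st}f_a(t)\,dt+\sum_{j\ge0}f_je^{-st_j}\quad(s\in i\mR),
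$$
where $f_a\in L^1(\mR)$, $(f_j)\in\ell^1$ and the $t_j$ are distinct reals. The sum is the {\em almost periodic part} $F_{AP}$. The map $F\mapsto F_{AP}$ is a homomorphism commuting with conjugation, and we apply it to matrices entrywise. The subalgebra $\calA_+$ is given by the conditions that $f_a=0$ on $(-\infty,0)$ and all $t_j\ge0$. Its elements are defined on $\mC_{\ge0}$ by the same formula. We need two elementary facts.

\begin{itemize}
\item[(F1)] Each $F\in\calA_+$ is bounded and uniformly continuous on $\mC_{\ge0}$, and $F(s)-F_{AP}(s)\to0$ as $|s|\to\infty$ there. Also, $F_{AP}(s)$ tends uniformly to a constant as $\operatorname{Re}s\to\infty$.
\item[(F2)] Given finitely many elements of $\calA$ (respectively $\calA_+$), there are reals $y_k\to\infty$ such that each of them satisfies $F(s+iy_k)\to F_{AP}(s)$ for all $s\in i\mR$ (respectively $s\in\mC_{\ge0}$).
\end{itemize}

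The first follows from the Riemann--Lebesgue lemma and the summability of $(f_j)$. For the second, use Dirichlet's approximation theorem to choose $y_k\to\infty$ with $e^{-iy_kt_j}\to1$ for every exponent $t_j$ that occurs. By (F2), $\|M_{AP}\|_\infty\le\|M\|_\infty$ for every matrix $M$ over $\calA$.

The following facts can be found in \cite[\S5.3]{BalSas} and \cite[\S3]{Sas0}. An element $F\in\calA$ is invertible if and only if it has no zeros on $i\mR$ and $\inf_{i\mR}|F_{AP}|>0$. By (F2), this is equivalent to $\inf_{i\mR}|F|>0$. For such $F$ one sets
$$
W(F):=\big(w_{\mathrm{av}}(F_{AP}),\,{\tt w}(F/F_{AP})\big)\in\mR\times\mZ,
$$
where, with continuous branches of the argument,
$$
w_{\mathrm{av}}(f):=\lim_{y\to\infty}\frac{\arg f(iy)-\arg f(-iy)}{2y},\qquad
{\tt w}(f):=\frac{\arg f(iy)}{2\pi}\bigg|_{y=-\infty}^{y=+\infty}.
$$
The index $W$ is a locally constant homomorphism on $\inv\calA$, and $W(F^*)=-W(F)$. An element $F\in\calA_+\cap\inv\calA$ lies in $\inv\calA_+$ if and only if $W(F)=(0,0)$.

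\subsection{Graph symbols and the set $\mS(\calA_+,p,m)$}

Fix $p,m\ge1$ and put $n=p+m$. We call $G\in\calA_+^{n\times m}$ a {\em graph symbol} if it has a left inverse over $\calA_+$ and $G^*G=I$ on $i\mR$. Then $G_{AP}$ is a graph symbol too.

The set $\mS(\calA_+,p,m)$ consists of the $P\in\mF(\calA_+)^{p\times m}$ having normalized right and left coprime factorizations $P=ND^{-1}=\widetilde D^{-1}\widetilde N$ over $\calA_+$. This means that, with
$$
G:=\begin{bmatrix}N\\ D\end{bmatrix},\qquad
\widetilde G:=\begin{bmatrix}-\widetilde D&\widetilde N\end{bmatrix},
$$
$G$ is a graph symbol, $\widetilde G$ has a right inverse over $\calA_+$, and $\widetilde G\widetilde G^*=I$ on $i\mR$. Since $\widetilde GG=0$, we have
\begin{equation}\label{eq_norm}
G^*G=I\quad\text{and}\quad GG^*+\widetilde G^*\widetilde G=I\quad\text{on }i\mR.
\end{equation}
The plant determines $G$ up to a right factor that is invertible over $\calA_+$ and unitary on $i\mR$ \cite[Lemma~2.5]{BalSas}. Such a factor is constant, so nothing below depends on the choice of $G$. The symbol of $P_j$ is denoted by $G_j$.

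\subsection{The functions $\dA$ and $\dH$}

For graph symbols $G_1,G_2$ and $s\in\mC_{\ge0}$, put
$$
\Delta(s):=\det\big(G_1(s)^*G_2(s)\big),\qquad
\Delta_{AP}(s):=\det\big(G_{1,AP}(s)^*G_{2,AP}(s)\big).
$$
On $i\mR$, $\Delta$ belongs to $\calA$ and $\Delta_{AP}$ is its almost periodic part. Let
\begin{equation}\label{eq_delta}
\delta(G_1,G_2):=\|(I-G_2G_2^*)G_1\|_\infty=\Big(1-\inf_{i\mR}\smin(G_1^*G_2)^2\Big)^{1/2}.
\end{equation}
This is symmetric in $G_1,G_2$. For symbols of plants it equals $\|\widetilde G_2G_1\|_\infty$, by \eqref{eq_norm}.

Let $\varphi(z)=(1+z)/(1-z)$, which maps $\mD$ onto $\mC_{>0}$, and let $\mA_\rho=\{z:\rho<|z|<1\}$. Note that $\varphi(\mA_\rho)$ is $\mC_{>0}$ with a compact disk removed. Consider the following conditions on the pair $G_1,G_2$.

\begin{itemize}
\item[(A)] $\Delta\in\inv\calA$ and $W(\Delta)=(0,0)$.
\item[(H)] For some $\rho\in(0,1)$, $\Delta\circ\varphi$ is bounded away from $0$ on $\mA_\rho$ and has winding number $0$ along the circles $r\mT$, $\rho<r<1$.
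\end{itemize}

\begin{definition}
For $P_1,P_2\in\mS(\calA_+,p,m)$,
\begin{align*}
\dA(P_1,P_2)&:=\begin{cases}\|\widetilde G_2G_1\|_\infty&\text{if (A) holds},\\1&\text{otherwise},\end{cases}\\
\dH(P_1,P_2)&:=\begin{cases}\|\widetilde G_2G_1\|_\infty&\text{if (H) holds},\\1&\text{otherwise}.\end{cases}
\end{align*}
\end{definition}

In \cite{Sas} and \cite{RupSas}, $\dH$ is written as a limit as $\rho\to1$. That is the same function, since the condition in (H) persists when $\rho$ increases. Both $\dA$ and $\dH$ are symmetric and at most $1$, and $\dA$ is a metric \cite[Theorem~2.11]{BalSas}.

\subsection{The margins $\muo$ and $\mua$}

For a graph symbol $G$, let
$$
\beta(G):=\sup\{\|X\|_\infty^{-1}:X\in\calA_+^{m\times n},\ XG=I\}.
$$
For $P\in\mS(\calA_+,p,m)$ with symbol $G$, let
$$
\muo(P):=\sup_{C\text{ stabilizes }P}\|H(P,C)\|_\infty^{-1},\qquad
\mua(P):=\beta(G_{AP}).
$$
Then
\begin{equation}\label{eq_margins}
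0<\muo(P)\le\beta(G)\le\mua(P)\le\inf_{s\in\mC_{\ge0}}\smin(G_{AP}(s))\le1.
\end{equation}
Indeed, stabilizing controllers exist by \cite[Remark~2.3]{BalSas}. If $C$ is one, then $X:=D^{-1}(I-CP)^{-1}[\,-C\;\;I\,]$ satisfies $XG=I$ and $GX=H(P,C)$. As $G$ is a graph symbol, $X$ has entries in $\calA_+$ and $\|X\|_\infty=\|H(P,C)\|_\infty$. This gives the first two inequalities. For the third, replace a left inverse $X$ by $X_{AP}$. The last two follow from the maximum principle.

The function $\tau$ in \eqref{eq_tau} is increasing, $\tau(1)=1$, and
\begin{equation}\label{eq_tau2}
\tau(\mu)^2+\tau(\mu)=2\mu^2,\qquad 0<\tau(\mu)<\mu\quad(0<\mu<1).
\end{equation}

\section{A family of plants on which $\dA$ and $\dH$ separate at $\tau(\mu)$}
\label{section_example}

Let $p=m=1$. Fix $\mu\in(0,1)$, and put $c=\sqrt{1-\mu^2}$. For $0\le t<\mu$, define
$$
P^{(t)}(s):=\frac{\mu c\,e^{-s}+t\sqrt{1-t^2}}{\mu^2-t^2}.
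$$
These plants are stable and have real coefficients. The first of them, $P^{(0)}=(c/\mu)e^{-s}$, is the pure delay considered in \cite[\S3]{RupSas}.

Write $\zeta=e^{-s}$. If $\Delta$ is a continuous function of $\zeta\in\overline{\mD}$, then
\begin{equation}\label{eq_periodic}
\text{(H) holds}\iff\text{this function has no zero in }\overline{\mD}.
\end{equation}
Indeed, by periodicity $e^{-s}$ maps each $\varphi(\mA_\rho)$ onto $\mD\setminus\{0\}$, which gives one implication. For the other, a continuous function without zeros on a disk has winding number $0$ along every circle in it.

\begin{proposition}\label{prop_example}
We have $\muo(P^{(0)})=\mua(P^{(0)})=\mu$, and
$$
\dA(P^{(0)},P^{(t)})=t,\qquad
\dH(P^{(0)},P^{(t)})=\begin{cases}t&\text{if }0\le t<\tau(\mu),\\1&\text{if }\tau(\mu)\le t<\mu.\end{cases}
$$
\end{proposition}

\begin{proof}
Put $r=\sqrt{1-t^2}$ and $q=ct/(\mu r)$. Then
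\begin{equation}\label{eq_q}
r^2(1-q^2)=1-t^2/\mu^2>0,
\end{equation}
so $0\le q<1$. Set
$$
Q_t:=\frac{r(1-q^2)}{1+q\zeta}\in\inv\calA_+,\qquad
G^{(t)}:=\begin{bmatrix}c\zeta Q_t+t/\mu\\ \mu Q_t\end{bmatrix}.
$$
By \eqref{eq_q}, the quotient of the two entries is $P^{(t)}$. The column $G^{(0)}=[\,c\zeta\;\;\mu\,]^\top$ is a graph symbol, and $\widetilde G^{(0)}=[\,-\mu\;\;c\zeta\,]$. On $i\mR$,
\begin{equation}\label{eq_boundary}
G^{(0)*}G^{(t)}=Q_t+rq\overline\zeta=r\,\frac{1+q\overline\zeta}{1+q\zeta},\qquad
\widetilde G^{(0)}G^{(t)}=-t.
\end{equation}
Hence $|G^{(t)}|^2=r^2+t^2=1$ there, by \eqref{eq_norm}. The second entry of $G^{(t)}$ is a unit, so $G^{(t)}$ is a graph symbol of $P^{(t)}$. Since $1+q\zeta\in\inv\calA_+$, \eqref{eq_boundary} shows that (A) holds and that $\dA(P^{(0)},P^{(t)})=t$.

The controller $C=0$ gives $\|H(P^{(0)},0)\|_\infty=1/\mu$. Also $G^{(0)}_{AP}=G^{(0)}$ and $\inf_s|G^{(0)}(s)|=\mu$. By \eqref{eq_margins}, both margins equal $\mu$.

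For $|\zeta|\le1$ we have
$$
G^{(0)*}G^{(t)}=\mu^2Q_t\big(1+\overline{P^{(0)}}P^{(t)}\big)
=\frac{\mu^2Q_t}{\mu^2-t^2}\Big(c^2|\zeta|^2+\frac{ctr}{\mu}\,\overline\zeta+\mu^2-t^2\Big).
$$
If $t=0$, this has no zeros. If $t>0$, its zeros are real, and for real $\zeta$ the last factor is a quadratic with discriminant
$$
\frac{c^2}{\mu^2}\big(t^2-(2\mu^2-t^2)^2\big).
$$
This is nonnegative exactly when $t+t^2\ge2\mu^2$, that is, when $t\ge\tau(\mu)$. In that case $2\mu^2<1+t^2$, so the product $(\mu^2-t^2)/c^2$ of the roots lies in $(0,1)$, and one root lies in $\mD$. Now apply \eqref{eq_periodic}.
\end{proof}

\begin{corollary}\label{cor_false}
There is no constant $K$ for which either of the inequalities
\begin{align*}
\dH(P_1,P_2)&\le K\,\dA(P_1,P_2)/\muo(P_1),\\
\dH(P_1,P_2)&\le K\big(\dH(P_1,P_3)+\dH(P_3,P_2)\big)
\end{align*}
holds throughout $\mS(\calA_+,1,1)$.
\end{corollary}

\begin{proof}
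Let $\tau=\tau(\mu)$, $P_1=P^{(0)}$ and $P_2=P^{(\tau)}$, so that $\dH(P_1,P_2)=1$. The first inequality requires $K\ge\mu/\tau$.

For the second, take $P_3=P^{(t)}$ and let $t$ increase to $\tau$. Then $G^{(t)}\to G^{(\tau)}$ uniformly for $\zeta\in\overline\mD$. Thus $G^{(t)*}G^{(\tau)}$ converges uniformly to $|G^{(\tau)}|^2$, which is positive on $\overline\mD$ and equals $1$ on $\mT$. By \eqref{eq_periodic} and \eqref{eq_delta}, $\dH(P_3,P_2)\to0$. Since $\dH(P_1,P_3)=t$, we need $K\ge1/\tau$.

Both $\mu/\tau(\mu)$ and $1/\tau(\mu)$ tend to infinity as $\mu\to0$.
\end{proof}

For instance, $\mu^2=1/2$ and $t^2=2/5$ give the plants $e^{-s}$ and $5e^{-s}+2\sqrt6$. For this pair $\dH=1$, while the right side of \eqref{eq_old} is $2/\sqrt5$.

\begin{remark}
The upper bound in \eqref{eq_old} was derived from \cite[Proposition~4.1]{RupSas}, whose proof uses the identities \eqref{eq_norm} on $\varphi(\mA_\rho)$. They are also needed there in order to deduce the triangle inequality from \cite{BalSas}, as is done in \cite{Sas}. But they need not hold off the axis, even approximately as $\rho\to1$. For example, $G^{(0)*}G^{(0)}=c^2|\zeta|^2+\mu^2$ has infimum $\mu^2$ on every $\varphi(\mA_\rho)$.
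\end{remark}

\section{Local coincidence and equivalence of $\dA$ and $\dH$}
\label{section_equivalence}

\subsection{An exact expression for $\dH$}

We first identify the pairs on which the two extensions differ.

\begin{proposition}\label{prop_exact}
For $P_1,P_2\in\mS(\calA_+,p,m)$,
$$
\dH(P_1,P_2)=\begin{cases}\dA(P_1,P_2)&\text{if }\inf_{\mC_{\ge0}}|\Delta_{AP}|>0,\\1&\text{otherwise}.\end{cases}
$$
\end{proposition}

\begin{proof}
If (H) holds, then $\Delta$ is bounded away from $0$ on $i\mR$ by continuity, and $\Delta_{AP}$ is bounded away from $0$ on $\mC_{\ge0}$ by (F2). So it suffices to show that (A) and (H) are equivalent when $\Delta\in\inv\calA$ and $\inf_{\mC_{\ge0}}|\Delta_{AP}|>0$.

Under these assumptions, $\Delta_{AP}=e^L$ with $L$ continuous on $\mC_{\ge0}$. By (F1) and the lower bound on $|\Delta_{AP}|$, the function $L$ is uniformly continuous. On some half plane $\operatorname{Re}s\ge x_0$, the values of $\Delta_{AP}$ lie in a closed disk not containing $0$, so $L$ is bounded there. By uniform continuity, $L$ is bounded on all of $\mC_{\ge0}$. In particular, $w_{\mathrm{av}}(\Delta_{AP})=0$.

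By (F1), $f:=(\Delta/\Delta_{AP})\circ\varphi$ extends continuously to $\overline\mD$, with $f(1)=1$. It has no zeros on $\mT$, and hence none on the closure of some $\mA_\rho$. Thus $\Delta\circ\varphi=fe^{L\circ\varphi}$ is bounded away from $0$ on $\mA_\rho$. Its winding number along $r\mT$, for $\rho<r<1$, equals that of $f$ along $\mT$, which up to sign is ${\tt w}(\Delta/\Delta_{AP})$. So each of (A) and (H) says that this integer is $0$.
\end{proof}

\subsection{An estimate inside the half plane}

We now need to bound $G_1^*G_2$ from below in $\mC_{>0}$, using information on $i\mR$. This function is not holomorphic, so the argument principle does not apply to it. The first lemma is a form of the robust stability argument of \cite{Vin} and \cite[Theorem~4.6]{BalSas}; see also \cite[\S5]{Sas0}.

\begin{lemma}\label{lem_Q}
Let $G_1,G_2$ be graph symbols satisfying {\rm(A)}, and put $\delta=\delta(G_1,G_2)$. Let $X$ be a left inverse of $G_1$ over $\calA_+$ with $\delta\|X\|_\infty<1$. Then $Q:=XG_2$ is invertible over $\calA_+$, and
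$$
\|I-QG_2^*G_1\|_\infty\le\delta\|X\|_\infty,\qquad
\|G_2-G_1Q\|_\infty\le\delta\|X\|_\infty.
$$
Moreover, $\beta(G_2)\ge\|X\|_\infty^{-1}-\delta$.
\end{lemma}

\begin{proof}
We work on $i\mR$. We have $E:=I-QG_2^*G_1=X(I-G_2G_2^*)G_1$, which gives the first estimate. For $0\le\theta\le1$,
$$
|\det(I-\theta E)|\ge(1-\|E\|_\infty)^m>0.
$$
So $\theta\mapsto\det(I-\theta E)$ is a path in $\inv\calA$ from $1$ to $(\det Q)\Delta^*$. By (A), $\det Q\in\inv\calA$ and $W(\det Q)=(0,0)$. Hence $Q$ is invertible over $\calA_+$.

The left inverse $Q^{-1}X=G_2^*G_1(I-E)^{-1}X$ of $G_2$ has norm at most $\|X\|_\infty/(1-\delta\|X\|_\infty)$. This gives the bound on $\beta(G_2)$.

Finally, fix a point of $i\mR$, and let $\Lambda=I-G_1G_1^*$. Then
$$
G_2-G_1Q=(I-G_1X)\Lambda G_2,\qquad\|\Lambda G_2\|\le\delta.
$$
From $XX^*=I+X\Lambda X^*$ we get $\|X\Lambda\|^2=\|X\|^2-1$. For $u$ in the range of $\Lambda$, it follows that $|(I-G_1X)u|^2=|u|^2+|Xu|^2\le\|X\|^2|u|^2$. This proves the second estimate.
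\end{proof}

The next lemma is where $\tau$ arises, and it is most easily stated on the disk. Let $H^2_-$ be the space of vector valued functions in $L^2(\mT)$ whose Fourier coefficients of nonnegative index vanish, with normalized Lebesgue measure on $\mT$. Let $\pi_-$ be the orthogonal projection onto $H^2_-$. For a bounded matrix function $M$ on $\mT$, put
$$
S_Mf:=\pi_-(Mf)\quad(f\in H^2_-).
$$
If $B$ is a bounded holomorphic matrix function on $\mD$ and $x$ is a constant vector, then
\begin{equation}\label{eq_S}
S_{BM}=S_BS_M,\qquad S_B(\overline zx)=\overline zB(0)x.
\end{equation}

\begin{lemma}\label{lem_key}
Let $0<\mu<1$. Let $G$ and $X$ be bounded holomorphic matrix functions on $\mD$ with $XG=I$, $\|G\|_\infty\le1$ and $\|X\|_\infty\le1/\mu$. If the vector $w$ is orthogonal to the range of $G(0)$, then
$$
\|S_Gf-\overline zw\|\ge\tau(\mu)\|f\|\quad(f\in H^2_-).
$$
\end{lemma}

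\begin{proof}
Put $\tau=\tau(\mu)$ and $\kappa=\mu^2-\tau^2>0$. Since $S_XS_G=I$, the operator $A:=S_G^*S_G$ satisfies $\mu^2I\le A\le I$.

Write $f=\overline zx+\overline zg$, with $x$ constant and $g\in H^2_-$. Comparing Fourier coefficients gives $S_Gf=\overline zu+\overline zS_Gg$ for some constant vector $u$. Both decompositions are orthogonal, so
\begin{equation}\label{eq_split}
\|S_Gf-\overline zw\|^2=|u-w|^2+\|S_Gg\|^2\ge|u-w|^2+\mu^2\|g\|^2.
\end{equation}
If $x=0$, we are done. Otherwise, scale $f$ and $w$ so that $|x|=1$, and put
$$
e:=\overline zx,\qquad a:=\langle Ae,e\rangle=|G(0)x|^2,\qquad b:=\|Ae-ae\|.
$$
The inequality $(I-A)(A-\mu^2I)\ge0$ yields the variance bound of Bhatia and Davis \cite{BhaDav}:
\begin{equation}\label{eq_var}
b^2=\|Ae\|^2-a^2\le(1-a)(a-\mu^2).
\end{equation}
As $w\perp G(0)x$ and $\overline zg\perp e$,
$$
\langle u-w,G(0)x\rangle=\langle S_Gf,S_Ge\rangle=a+\langle\overline zg,Ae-ae\rangle.
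$$
Hence $a\le\sqrt a\,|u-w|+b\|g\|$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_CS}
a^2\le\Big(a+\frac{b^2}{\kappa}\Big)\big(|u-w|^2+\kappa\|g\|^2\big).
\end{equation}
By \eqref{eq_tau2}, $\kappa+1+\mu^2=1+\tau$ and $\tau^2(1+\tau)=2\mu^2\tau$. Therefore
\begin{align*}
\kappa(a^2-\tau^2a)-\tau^2(1-a)(a-\mu^2)
&=\mu^2a^2-\tau^2(\kappa+1+\mu^2)a+\mu^2\tau^2\\
&=\mu^2(a-\tau)^2\ge0.
\end{align*}
Together with \eqref{eq_var}, this shows that $a^2\ge\tau^2(a+b^2/\kappa)$. Since $a>0$, \eqref{eq_CS} now gives $|u-w|^2+\kappa\|g\|^2\ge\tau^2$. So the right side of \eqref{eq_split} is at least $\tau^2(1+\|g\|^2)=\tau^2\|f\|^2$.
\end{proof}

\begin{proposition}\label{prop_interior}
Let $G_1,G_2$ be graph symbols satisfying {\rm(A)}. Put $\delta=\delta(G_1,G_2)$ and $\beta=\beta(G_1)$. If $\delta<\tau(\beta)$, then
$$
\smin\big(G_1(s)^*G_2(s)\big)\ge\beta\,\big(\tau(\beta)-\delta\big)\quad(s\in\mC_{\ge0}).
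$$
\end{proposition}

\begin{proof}
Take $\mu\in(0,\beta)$ with $\delta<\tau(\mu)$, and a left inverse $X$ of $G_1$ over $\calA_+$ with $\|X\|_\infty\le1/\mu$. As $\tau(\mu)<\mu$, Lemma~\ref{lem_Q} applies to $Q=XG_2$. Fix $s\in\mC_{>0}$. Compose all functions with a conformal map of $\mD$ onto $\mC_{>0}$ taking $0$ to $s$, and keep their names.

By Lemma~\ref{lem_Q} and \eqref{eq_S}, $\|I-S_QS_{G_2^*G_1}\|<1$, and $S_Q$ has the inverse $S_{Q^{-1}}$. Thus $S_{G_2^*G_1}$ is an invertible contraction. Given $v\in\mC^m$, we can therefore find $f\in H^2_-$ with
$$
S_{G_2^*G_1}f=\overline zv,\qquad\|f\|\ge|v|.
$$
By \eqref{eq_S}, $S_{G_2G_2^*G_1}f=\overline zG_2(0)v$, and so
$$
\|S_{G_1}f-\overline zG_2(0)v\|=\|S_{(I-G_2G_2^*)G_1}f\|\le\delta\|f\|.
$$
Write $G_2(0)v=w_0+w$, where $w_0$ lies in the range of $G_1(0)$ and $w$ is orthogonal to that range. Lemma~\ref{lem_key} gives
$$
\tau(\mu)\|f\|\le\|S_{G_1}f-\overline zw\|\le\delta\|f\|+|w_0|.
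$$
Hence $|w_0|\ge(\tau(\mu)-\delta)|v|$. Since $X(0)G_1(0)=I$, we have $\smin(G_1(0))\ge\mu$, and consequently
$$
|G_1(0)^*G_2(0)v|=|G_1(0)^*w_0|\ge\mu|w_0|\ge\mu\big(\tau(\mu)-\delta\big)|v|.
$$
Let $\mu$ increase to $\beta$. The estimate extends to $i\mR$ by continuity.
\end{proof}

\subsection{The gap metric}

We return to the half plane, with its Hardy spaces $H^2$ and $H^\infty$. Let $\pi_+$ be the orthogonal projection of $L^2(i\mR)$ onto $H^2$, acting componentwise, and let $T_Mh=\pi_+(Mh)$ be the Toeplitz operator with symbol $M$. The orthogonal projection of $(H^2)^n$ onto the graph $G_j(H^2)^m$ of $P_j$ is $\Pi_j=T_{G_j}T_{G_j}^*$.

\begin{definition}
The {\em gap metric} on $\mS(\calA_+,p,m)$ is $\dg(P_1,P_2):=\|\Pi_1-\Pi_2\|$.
\end{definition}

It is standard that $\dg$ is the larger of $\|(I-\Pi_1)\Pi_2\|$ and $\|(I-\Pi_2)\Pi_1\|$. Put $\Phi=G_1^*G_2$ on $i\mR$, and write $\ell(T)=\inf_{\|h\|=1}\|Th\|$. Since $\|\Pi_1G_2h\|=\|T_\Phi h\|$ and $\|\Pi_2G_1h\|=\|T_\Phi^*h\|$,
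\begin{equation}\label{eq_directed}
\|(I-\Pi_1)\Pi_2\|^2=1-\ell(T_\Phi)^2,\qquad
\|(I-\Pi_2)\Pi_1\|^2=1-\ell(T_\Phi^*)^2.
\end{equation}
So $\dg<1$ if and only if $T_\Phi$ is invertible, and then both norms equal $\dg$. We also use Georgiou's formula \cite{Geo}, a consequence of the commutant lifting theorem:
\begin{equation}\label{eq_Georgiou}
\|(I-\Pi_2)\Pi_1\|=\inf_{Q\in(H^\infty)^{m\times m}}\|G_1-G_2Q\|_\infty.
\end{equation}
The following reformulation is well known.

\begin{lemma}\label{lem_gap}
Let $0<\gamma\le1$. Then $\dg(P_1,P_2)<\gamma$ if and only if $\|G_1-G_2Q\|_\infty<\gamma$ for some $Q$ that is invertible in $(H^\infty)^{m\times m}$.
\end{lemma}

\begin{proof}
If $Q\in(H^\infty)^{m\times m}$ and $\|G_1-G_2Q\|_\infty<1$, then $\|I-\Phi Q\|_\infty<1$, so $T_\Phi T_Q=T_{\Phi Q}$ is invertible. Hence $T_\Phi$ is invertible if and only if $T_Q$ is, that is, if and only if $Q$ is invertible over $H^\infty$. Both implications now follow from \eqref{eq_directed} and \eqref{eq_Georgiou}.
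\end{proof}

In the next proof we use two classical results about a square matrix function $\Psi$ that is continuous on $i\mR\cup\{\infty\}$; see \cite{BotSil}. The Hankel operator $h\mapsto(I-\pi_+)(\Psi h)$ is compact (Hartman). If $\det\Psi$ has no zeros, then $T_\Psi$ is Fredholm, and its index is, up to sign, ${\tt w}(\det\Psi)$ (Gohberg and Krein).

\begin{proposition}\label{prop_gap}
For $P_1,P_2\in\mS(\calA_+,p,m)$,
$$
\dA(P_1,P_2)\le\dg(P_1,P_2)\le\frac{\dA(P_1,P_2)}{\muo(P_1)}.
$$
\end{proposition}

\begin{proof}
For the second inequality we may assume that $\dA<\muo(P_1)$, so that (A) holds. Let $X$ be any left inverse of $G_1$ over $\calA_+$ with $\dA\|X\|_\infty<1$. Lemma~\ref{lem_Q} and Lemma~\ref{lem_gap}, the latter with the plants interchanged, give $\dg\le\dA\|X\|_\infty$. Let $\|X\|_\infty^{-1}$ tend to $\beta(G_1)\ge\muo(P_1)$.

For the first inequality, suppose that $\dg<\gamma<1$, and take $Q$ as in Lemma~\ref{lem_gap}. Then
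$$
\delta(G_1,G_2)=\|(I-G_2G_2^*)(G_1-G_2Q)\|_\infty<\gamma.
$$
By \eqref{eq_delta}, $\Delta\in\inv\calA$. It remains to show that both components of $W(\Delta)$ vanish.

\smallskip\noindent{\em The real component.}
Put $Q_\varepsilon=Q(\cdot+\varepsilon)$. By the maximum principle and the uniform continuity of $G_1,G_2$, we can fix $\varepsilon>0$ with $\|G_1-G_2Q_\varepsilon\|_\infty<1$. Then $E:=I-\Phi Q_\varepsilon$ is continuous on $i\mR$ and $\|E\|_\infty<1$. Hence
$$
\Delta\det Q_\varepsilon=\exp\Big(-\sum_{k\ge1}\frac{\operatorname{tr}E^k}{k}\Big)
$$
has a bounded continuous argument on $i\mR$.

Since $Q$ is invertible over $H^\infty$, $\det Q=e^u$ with $u$ holomorphic and $\operatorname{Re}u$ bounded on $\mC_{>0}$. The gradient estimate for bounded harmonic functions gives $|u'(s)|\le K/\operatorname{Re}s$ for some $K$. Integrating along the polygonal path through $\varepsilon$, $\varepsilon+|y|$, $\varepsilon+|y|+iy$ and $\varepsilon+iy$, we get
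$$
|u(\varepsilon+iy)-u(\varepsilon)|\le K\big(1+2\log(1+|y|/\varepsilon)\big).
$$
Thus $\arg\Delta(iy)=O(\log|y|)$ as $|y|\to\infty$. The function $\Delta/\Delta_{AP}$ tends to $1$ at $\pm i\infty$, so its argument is bounded. It follows that $w_{\mathrm{av}}(\Delta_{AP})=0$.

\smallskip\noindent{\em The integer component.}
Take $y_k$ as in (F2) for the entries of $\Phi$. The operators $T_{\Phi(\cdot+iy_k)}$ are unitarily equivalent to the invertible operator $T_\Phi$. By dominated convergence they tend strongly to $T_{\Phi_{AP}}$, and their adjoints tend strongly to $T_{\Phi_{AP}}^*$. Hence $T_{\Phi_{AP}}$ and its adjoint are bounded below, and $T_{\Phi_{AP}}$ is invertible.

The function $\Psi:=\Phi_{AP}^{-1}\Phi$ is continuous and invertible on $i\mR$, and tends to $I$ at $\pm i\infty$. The operator
$$
(T_\Phi-T_{\Phi_{AP}}T_\Psi)h=\pi_+\big(\Phi_{AP}(I-\pi_+)(\Psi h)\big)
$$
is compact. So $T_\Psi$ has index $0$, and ${\tt w}(\Delta/\Delta_{AP})={\tt w}(\det\Psi)=0$.
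\end{proof}

\subsection{Coincidence and equivalence}

We can now prove the main result.

\begin{theorem}\label{thm_main}
Let $p,m\ge1$ and $P_1,P_2\in\mS(\calA_+,p,m)$, and evaluate all distances at $(P_1,P_2)$. If
$$
\dA<\tau(\mua(P_1))\qquad\text{or}\qquad\dg<\mua(P_1),
$$
then $\dH=\dA$. In all cases,
\begin{gather}
\dA\le\dH\le\frac{\dA}{\tau(\mua(P_1))},\label{eq_main1}\\
\dA\le\dg\le\frac{\dA}{\muo(P_1)},\label{eq_main2}\\
\muo(P_1)\,\dg\le\dH\le\frac{\dg}{\mua(P_1)}.\label{eq_main3}
\end{gather}
These statements remain true with $\muo$ in place of $\mua$.

For all $p,m\ge1$ and $\mu\in(0,1)$, there is a plant $P_1$ with $\muo(P_1)=\mua(P_1)=\mu$ for which, as $P_2$ varies, neither threshold can be increased and none of the six inequalities holds with a better constant.
\end{theorem}

\begin{proof}
{\em Coincidence.}
Suppose that $\dA<\tau(\mua(P_1))$. Then $\dA<1$, so $G_1,G_2$ satisfy (A). The graph symbols $G_{1,AP},G_{2,AP}$ satisfy (A) as well, because $\Delta_{AP}\in\inv\calA$ and $W(\Delta_{AP})=(w_{\mathrm{av}}(\Delta_{AP}),0)=(0,0)$. Moreover,
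$$
\delta(G_{1,AP},G_{2,AP})\le\delta(G_1,G_2)=\dA<\tau(\beta(G_{1,AP})).
$$
Proposition~\ref{prop_interior} shows that $\inf_{\mC_{\ge0}}|\Delta_{AP}|>0$, and Proposition~\ref{prop_exact} gives $\dH=\dA$.

Suppose instead that $\dg<\mua(P_1)$. Choose $\gamma,\sigma$ with $\dg<\gamma<\sigma<\mua(P_1)$, and take $Q$ as in Lemma~\ref{lem_gap}. By \eqref{eq_margins} and (F1), $\smin(G_1(s))\ge\sigma$ for all $s\in\mC_{>0}$ of large modulus. At such points, every unit vector $v$ satisfies
$$
|\langle G_1^*G_2Qv,v\rangle|\ge|G_1v|\big(|G_1v|-\gamma\big)\ge\sigma(\sigma-\gamma).
$$
Thus $|\Delta(s)|\ge\big(\sigma(\sigma-\gamma)/\|Q\|_\infty\big)^m$ there. By (F2) and continuity, $|\Delta_{AP}|$ has the same lower bound on $\mC_{\ge0}$. Again $\dH=\dA$.

\smallskip\noindent{\em The inequalities.}
The lower bound in \eqref{eq_main1} follows from Proposition~\ref{prop_exact}, and \eqref{eq_main2} is Proposition~\ref{prop_gap}. Together they give the lower bound in \eqref{eq_main3}. The upper bounds in \eqref{eq_main1} and \eqref{eq_main3} are trivial when their right sides are at least $1$. Otherwise $\dH=\dA\le\dg$ by the first part, and they hold because the denominators are at most $1$. Replacing $\mua$ by $\muo$ weakens each statement, by \eqref{eq_margins}.

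\smallskip\noindent{\em Sharpness.}
First let $p=m=1$. We take $P_1=P^{(0)}$ and use the notation of Section~\ref{section_example}. By Proposition~\ref{prop_example}, $P_2=P^{(t)}$ gives equality on the left of \eqref{eq_main1} for $0<t<\tau(\mu)$, and on the right for $t=\tau(\mu)$. The latter pair also shows that the first threshold is sharp.

For $P_2=P^{(t)}$, \eqref{eq_boundary} shows that $T_\Phi=rT_{1+q\overline\zeta}T_{1/(1+q\zeta)}$ is invertible. Since $|\Phi|=r$ and $\Phi=Q_t+rq\overline\zeta$,
$$
\|T_\Phi h\|^2=r^2\|h\|^2-r^2q^2\|(I-\pi_+)(\overline\zeta h)\|^2.
$$
The last norm is at most $\|h\|$, with equality for $h\perp\zeta H^2$. By \eqref{eq_q} and \eqref{eq_directed}, $\dg=t/\mu$. So for $0<t<\tau(\mu)$ there is equality on the right of \eqref{eq_main2} and on the left of \eqref{eq_main3}.

If $P_2=ke^{-s}$ with $k>0$ and $k\ne c/\mu$, then $\Phi$ is a constant in $(0,1)$, and $\dA=\dg=\sqrt{1-\Phi^2}$. This is equality on the left of \eqref{eq_main2}.

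Next, for $0<\eta<1$, let
$$
P_2:=\frac{4\mu}{c\eta^2}(\zeta+\eta).
$$
By the Fej\'er--Riesz theorem, $P_2$ has a graph symbol $G_2=[\,P_2\;\;1\,]^\top/(a_0+a_1\zeta)$ with $|a_1|<|a_0|$. The function $1+\overline{P_1}P_2$ vanishes at $\zeta=-\eta/2$, so $\dH=1$ by \eqref{eq_periodic}. On the other hand, $Q:=c^2\eta^2(a_0+a_1\zeta)/(4\mu)$ is a unit, and
$$
G_1-G_2Q=\begin{bmatrix}-c\eta\\ \mu-c^2\eta^2/(4\mu)\end{bmatrix},\qquad
\|G_1-G_2Q\|_\infty=\mu+\frac{c^2\eta^2}{4\mu}.
$$
By Lemma~\ref{lem_gap}, $\dA\le\dg\le\mu+c^2\eta^2/(4\mu)$. Letting $\eta\to0$ shows that the second threshold and the upper bound in \eqref{eq_main3} are sharp.

For general $p,m$, place each scalar plant $N/D$ in the upper left corner of a $p\times m$ matrix whose other entries are $0$. Normalized factorizations are obtained by padding $N$ with zeros and $D$ with an identity block. Then $G_1^*G_2$ is the direct sum of the scalar function and $I_{m-1}$, so all three distances are unchanged. The zero controller still gives $\|H(P_1,0)\|_\infty=1/\mu$, and still $\inf_s\smin(G_{1,AP}(s))=\mu$. By \eqref{eq_margins}, both margins equal $\mu$.
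\end{proof}

Although $\dH$ is not a metric, it defines a topology in the usual way: a set is open if it contains a $\dH$-ball of positive radius about each of its points.

\begin{corollary}\label{cor_top}
For all $p,m\ge1$, the functions $\dA$, $\dH$ and $\dg$ define the same topology on $\mS(\calA_+,p,m)$. Each plant has a neighbourhood $U$ such that $\dH=\dA$ on $U\times U$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq_main1} and \eqref{eq_main2}. For the second, let $P_0$ have the symbol $G_0$. Choose $0<\varepsilon<\beta(G_0)$ with $2\varepsilon<\tau(\beta(G_0)-\varepsilon)$, and let $U$ be the $\dA$-ball of radius $\varepsilon$ about $P_0$. For $P_1,P_2\in U$, Lemma~\ref{lem_Q} and \eqref{eq_margins} give $\mua(P_1)\ge\beta(G_1)\ge\beta(G_0)-\varepsilon$. Hence $\dA(P_1,P_2)<2\varepsilon<\tau(\mua(P_1))$, and Theorem~\ref{thm_main} applies.
\end{proof}

\begin{remark}
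If $G_{1,AP}$ is constant, then $G_{1,AP}^*$ is a left inverse of it of norm $1$, so $\mua(P_1)=1$. In this case \eqref{eq_main1} gives $\dH(P_1,P_2)=\dA(P_1,P_2)$ for {\em every} $P_2\in\mS(\calA_+,p,m)$, however small $\muo(P_1)$ may be.

All our results concern plants over $\calA_+$. Proposition~\ref{prop_exact} depends on the almost periodic structure of this algebra, and we make no claim about the topology that $\dH$ defines on arbitrary stabilizable plants over $H^\infty$.
\end{remark}

\end{document}
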